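\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\init}{\varepsilon}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\autW}{\mathcal{W}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\edge}[1]{\xrightarrow{#1}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\rel}[1]{\langle #1\rangle}

\title{A Retraction Theorem for Well-Structured Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berwanger, Mathew and Ramanujam proved that, in a synchronous coordination
game with finite-state observations and an $\omega$-regular objective, a
winning strategy with knowledge states of bounded size retracts to a
finite-state one. We extend this theorem to objectives recognised by
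nondeterministic B\"uchi automata with countably many states, provided the
automaton is monotone for a better-quasi-order. This covers Petri-net
objectives, some of which are not Borel, $\omega B$-regular objectives, strict
lower mean-payoff thresholds, and all unions of prefix-independent
$\omega$-regular objectives. The objective need not be observable, and the
knowledge states need only have bounded tree-depth. The proof shows that these
automata recognise exactly the analytic objectives that admit
better-quasi-ordered progress measures on all countable graphs satisfying them.
As an application, distributed synthesis under hierarchical information is
decidable for $\omega B$-regular objectives.
\end{abstract}

\section{Introduction}

To synthesise a reactive system is to find a winning strategy in an infinite
game against its environment. If the system has several components, each with
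its own view of the execution, the game is played by a team with imperfect
information. Such games are undecidable even for $\omega$-regular objectives,
and a team that can win may be unable to do so with finite memory
(\cite{PR79}, \cite{PR90}, \cite{Janin07}).

Positive results are usually obtained by restricting the flow of information.
The players may be ordered by what they know (\cite{KV01}, \cite{BMB18}), their
epistemic models may be finite in number up to homomorphic equivalence while
the objective is observable (\cite{BKP11}), or two processes may be able to
reach consensus repeatedly in bounded time (\cite{BBF26}). Berwanger, Mathew and
Ramanujam~\cite{BMR16} isolated a general principle of this kind. They consider
a \emph{witness}, that is, a strategy annotated with an accepting run of a
parity tree automaton, and split it into \emph{d-states}, the components
connected by the uncertainty of the players. Their Retraction Theorem says that,
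if the d-states are finite and fall into finitely many isomorphism classes,
then the team has a finite-state winning strategy.

All these results assume a regular objective. Many requirements on distributed
systems are not regular: a resource must not run out, the average throughput
must exceed a threshold, or delays must stay below a bound that may depend on
the execution. Each of these can be checked by an automaton with infinitely many
states which is \emph{monotone}, in the sense that a larger state can do
whatever a smaller one can. Does retraction survive when the finite automaton is
replaced by a monotone one?

We show that it does, whenever the states are countable and
better-quasi-ordered. We call the conditions recognised by such automata
\emph{well-structured}. Our main result, Theorem~\ref{thm:main}, is that for a
well-structured condition, every witness of finite tree-depth retracts to a
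finite witness. Parity conditions are well-structured, and the witnesses
considered in~\cite{BMR16} have finite tree-depth, so the original theorem is a
special case.

The difficulty lies in nondeterminism. Each play of a winning strategy has an
accepting run of the monotone automaton, but the run may depend on the entire
play. In general these runs cannot be assembled into a labelling of the
strategy, and the condition need not even be Borel. We therefore attach to each
node the tree of \emph{all} partial runs, and compare nodes by mapping one such
tree into another. A play that is redirected along these comparisons either
pushes one partial run forward infinitely often, or converges to a play of the
original strategy and inherits a run from it. This yields a progress measure,
and it marks the exact reach of the method: an analytic condition admits
better-quasi-ordered progress measures on all countable graphs satisfying it if,
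and only if, it is well-structured (Theorem~\ref{thm:measure}).

We give two applications. For any condition with finitely many residuals, a
witness of finite tree-depth can be made finite as soon as each of its plays is
won for some regular reason, which may vary from play to play. And under
hierarchical information, synthesis is decidable for the $\omega B$-regular
conditions of Boja\'nczyk and Colcombet~\cite{BC17}.

\section{The Model}

We use the games of~\cite{BMR16}. A team $N=\{1,\dots,n\}$ plays against Nature.
Player~$i$ has a finite set $A^i$ of actions, $A=\prod_i A^i$ is the set of action
profiles, and Nature has a finite set $D$ of \emph{directions}. A \emph{move} is
an element of $\Gamma=A\times D$. \emph{Histories} and \emph{plays} are finite
and infinite sequences of moves, respectively. A game $\calG$ is given by one
finite Mealy machine $M^i=(Q^i,\delta^i,\beta^i,q^i_\init)$ for each player,
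which reads moves and emits one observation per move. We write
$\tau\sim^i\tau'$ if $M^i$ emits the same observation sequence on the two
histories. In particular, they then have the same length.

A \emph{decision structure} $S$ consists of a set $V$ of nodes, an initial node
$v_\init$, a successor $vd\in V$ for each $v\in V$ and $d\in D$, and a choice
function $f:V\to A$. We assume that every node is reachable from $v_\init$, so
$V$ is countable. A history $(a_0,d_0)\cdots(a_{\ell-1},d_{\ell-1})$
\emph{follows} $S$ if $a_t=f(v_\init d_0\cdots d_{t-1})$ for all $t<\ell$, and in
that case it \emph{reaches} $v_\init d_0\cdots d_{\ell-1}$. We write
$u\approx^i v$ if $u$ and $v$ are reached by $\sim^i$-equivalent histories. This
relation is reflexive and symmetric, but it need not be transitive. We call $S$
a \emph{strategy} if $u\approx^i v$ always implies $f^i(u)=f^i(v)$, and a
\emph{finite-state} strategy if moreover $V$ is finite.

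A \emph{specification} is a tree automaton $\autW=(Q,\Delta,q_\init,\gamma,W)$
with a finite state set $Q$, transitions $\Delta\subseteq Q\times A\times Q^D$, a
colouring $\gamma:Q\to C$ into a finite set, and an acceptance \emph{condition}
$W\subseteq C^\omega$. A run on a strategy labels the histories that follow it
with states, starting with $q_\init$ and respecting $\Delta$. It is accepting if
the colour sequence of every branch belongs to $W$. A strategy is \emph{winning}
if it has an accepting run. The setting of~\cite{BMR16} is the case where $W$ is
a parity condition. We never assume that the players observe the colours.

\subsection{Well-structured conditions}

For an infinite set $J\subseteq\Nat$, let $[J]$ be the set of its infinite
subsets, with the topology of the Cantor space. For $X\in[J]$, put
$X^-=X\setminus\{\min X\}$. An \emph{array} in a set $Z$ is a locally constant
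map $g:[J]\to Z$. A quasi-order $(Z,\le)$ is a \emph{better-quasi-order}, or
\emph{bqo}, if for every array $g$ in $Z$ there is an $X$ with $g(X)\le g(X^-)$.
We need the following classical facts, due to
Nash-Williams~\cite{NW65a,NW65b} and, for labelled trees, to
Laver~\cite{Laver71}; see~\cite{Pequignot17} for an introduction.

\begin{enumerate}[(B1)]
\item Finite quasi-orders and $(\Nat,\le)$ are bqos. Being a bqo is preserved by
pulling back along a map, by enlarging the quasi-order relation, and by finite
products, finite disjoint unions and ordered sums $Z_0<Z_1<\cdots$.
\item Every subset $U$ of a bqo has a finite \emph{basis}: a finite
$U_0\subseteq U$ such that each element of $U$ lies above an element of $U_0$.
\item The subsets of a bqo form a bqo if we put $U\ge U'$ whenever each element
of $U$ lies above an element of $U'$. (Apply the usual powerset theorem to the
complements of the upward closures.)
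\item Rooted trees with all nodes at finite depth and with labels in a bqo form
a bqo under embeddability. An embedding is an injective map that preserves meets
and sends each node to one with a greater or equal label. In particular, it
preserves the strict ancestor relation.
\item An array on $[J]$ with finitely many values is constant on $[J']$ for some
infinite $J'\subseteq J$.
\end{enumerate}

Consider a nondeterministic B\"uchi automaton over $C$ with a countable set of
states and an arbitrary set of initial states. It is \emph{monotone} for a
quasi-order $\le$ on its states if the set of accepting states is upward closed
and, whenever $p'\ge p\edge{c}q$, there is a transition $p'\edge{c}q'$ with
$q'\ge q$. A condition is \emph{well-structured} if it is recognised by an
automaton that is monotone for some bqo. The name is taken from the theory of
well-structured transition systems~\cite{FS01}. Note that we allow infinite
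branching, and that we ask for a bqo rather than a well-quasi-order.

Here are some examples.
\begin{itemize}
\item Every $\omega$-regular condition is well-structured: order the states of a
finite automaton by equality.
\item So is the language of a B\"uchi automaton with nonnegative counters and no
zero tests, that is, of a Petri net. Compare configurations with the same
control state componentwise. This includes energy conditions in any dimension,
and also languages that are not Borel~\cite{FinkelS14}.
\item An \emph{$\omega B$-automaton}~\cite{BC17} is a finite nondeterministic
automaton with counters that can be incremented and reset. A run is accepting if
every counter is bounded and is reset infinitely often. The recognised
conditions are called \emph{$\omega B$-regular}. To obtain a monotone automaton,
guess a bound at the start and store it, together with the remaining budget of
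each counter. An increment lowers the budget, and a reset restores it to the
bound. The finite control checks that all counters are reset infinitely often.
\end{itemize}

By a \emph{graph} $G$ we mean a countable set of nodes with $C$-coloured edges
and a set of initial nodes. We write $L(G)$ for the set of colour sequences of
infinite paths from initial nodes. The sets of the form $L(G)$ are precisely the
analytic subsets of $C^\omega$. For a quasi-order $\succeq$ on the nodes,
$G^{\succeq}$ is the graph with the same nodes and initial nodes, and with an
edge $u\edge{c}v$ whenever $u\succeq u'\edge{c}v$ in $G$ for some $u'$.

\begin{lemma}\label{lem:normal}
\begin{enumerate}[(i)]
\item If $\succeq$ is a bqo on a graph $G$, then $L(G^\succeq)$ is well-structured.
\item Every well-structured condition is of the form $L(P)$, where $P$ has a
single initial node and $P^{\ge}=P$ for some bqo $\ge$.
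\item Well-structured conditions are closed under finite unions and intersections.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), view $G^\succeq$ as an automaton with all states accepting.

For (ii), take a monotone automaton and form the graph of pairs $(p,m)$ of a
state and a natural number, with the product order. A pair is initial if $p$ is.
Put $(p,m)\edge{c}(q,m')$ if $p\edge{c}q$ and either $p$ is accepting or $m'<m$.
The infinite paths project exactly onto the accepting runs, and the graph is
again monotone. Now add the edges required for $P^\ge=P$. By monotonicity, a path
that uses them is simulated by an old path through larger nodes, so the language
is unchanged. Finally, take as the only initial node a fresh one, incomparable
with all others, and give it the outgoing edges of all former initial nodes.

For (iii), take disjoint unions and synchronous products of the graphs from (ii).
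\end{proof}

We call a graph as in (ii) a \emph{normal form} of the condition.

\section{Witnesses and Retractions}

Fix a game $\calG$ and a specification $\autW$. An \emph{annotation} $\rho$ of a
decision structure labels every node $v$ with states $\rho^i(v)\in Q^i$, for
$i\in N$, and $\rho_\autW(v)\in Q$. The initial node carries the initial states,
and every node $v$ satisfies
\[
 \rho^i(vd)=\delta^i\bigl(\rho^i(v),(f(v),d)\bigr)\ \text{ for all } i,d,
 \qquad
 \bigl(\rho_\autW(v),f(v),(\rho_\autW(vd))_{d\in D}\bigr)\in\Delta .
\]
The graph $G_S$ of an annotated strategy $(S,\rho)$ has initial node $v_\init$
and edges from $v$ to each $vd$, coloured by $\gamma(\rho_\autW(v))$. We call
$(S,\rho)$ a \emph{witness} if $L(G_S)\subseteq W$. The strategy underlying a
witness is winning. Conversely, unravelling a winning strategy and labelling it
with an accepting run and the machine states gives a witness on the tree $D^*$.

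A map $h:V\to V$ is a \emph{retraction} if $\rho(h(v))=\rho(v)$ for all $v$, and
$u\approx^i v$ implies $h(u)\approx^i h(v)$ for all $u,v,i$. The \emph{retract}
$h(S)$ has initial node $h(v_\init)$, and its $d$-successor of a node $v$ is
$h(vd)$. It inherits $f$ and $\rho$, and we keep only its reachable nodes. Thus
it is finite if $h$ has finite image. This is a slight variant of the notion
in~\cite{BMR16}: we apply $h$ at the target of an edge, and we derive uniformity
of the retract instead of assuming it.

\begin{lemma}\label{lem:retract}
Every retract of an annotated strategy is an annotated strategy.
\end{lemma}

\begin{proof}
As $h$ preserves labels, $\rho$ is an annotation of $h(S)$. It remains to show
that if two $\sim^i$-equivalent histories follow $h(S)$, then the nodes they
reach there are related by the relation $\approx^i$ of $S$. These nodes then
prescribe the same action to player~$i$.

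We use induction on the length. For empty histories the claim is reflexivity.
Let $\tau(a,d)\sim^i\tau'(a',d')$ follow $h(S)$, and let $\tau,\tau'$ reach
$u,u'$. By induction, there are histories $\sigma\sim^i\sigma'$ that reach $u,u'$
in $S$. The machine $M^i$ is in state $\rho^i(u)$ after both $\tau$ and $\sigma$,
and in state $\rho^i(u')$ after both $\tau'$ and $\sigma'$. Hence
$\sigma(a,d)\sim^i\sigma'(a',d')$. These histories follow $S$, because $a=f(u)$
and $a'=f(u')$. So $ud\approx^i u'd'$, and therefore $h(ud)\approx^i h(u'd')$.
\end{proof}

\subsection{Progress measures}

To keep a retract winning, we need to know which redirections can safely be
repeated infinitely often. A \emph{progress measure for $W$} on a graph $G$ is a
bqo $\succeq$ on its nodes such that $L(G^\succeq)\subseteq W$. In other words,
$c_0c_1\cdots\in W$ for every sequence
\[
  v_0\succeq v_0'\edge{c_0}v_1\succeq v_1'\edge{c_1}v_2\succeq\cdots
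\]
that starts at an initial node. This retains from the classical progress
measures~\cite{Klarlund94} only the comparison between nodes, as is done for
monotone universal graphs~\cite{Ohlmann23,CO25a}.

\begin{lemma}\label{lem:conservative}
Let $(S,\rho)$ be a witness and $\succeq$ a progress measure for $W$ on $G_S$. If
$h$ is a retraction with $v\succeq h(v)$ for all $v$, then its retract is a
witness.
\end{lemma}

\begin{proof}
The retract is an annotated strategy by Lemma~\ref{lem:retract}. A path
$v_0'v_1'\cdots$ from its initial node, with directions $d_0d_1\cdots$, gives the
sequence $v_\init\succeq v_0'\to v_0'd_0\succeq v_1'\to v_1'd_1\succeq\cdots$ in
$G_S$, which has the same colours.
\end{proof}

We now construct progress measures, first on trees. Fix a well-structured
condition $W$ with normal form $P$, and a finitely branching tree $T$, with the
root as its initial node, such that $L(T)\subseteq W$.

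A \emph{trial over} a node $x\in T$ is a pair of $x$ and a finite path of $P$ that
starts at the initial node and reads the colours on the way from the root to $x$.
We write $\last(y)$ for the last node of the path in a trial $y$. Ordered by
proper extension $\sqsubset$ in both components, the trials form a countable
tree. Give each trial $y$ a distinct \emph{index} $\iota(y)\in\Nat$ so that
$y\sqsubset z$ implies $\iota(y)<\iota(z)$.

For $v\in T$, let $R_v$ be the tree of trials over ancestors of $v$, including
$v$ itself. The trials over $v$ are the \emph{tips} of $R_v$. Trials that do not
extend to a tip are kept. A trial of index at most $m$ lies over a node of depth
at most $m$. Consequently, if $v$ and $v'$ have a common ancestor of depth $m$,
then $R_v$ and $R_{v'}$ contain the same trials of index at most $m$.

A \emph{morphism} $\eta:R_{v'}\to R_v$ is a map that preserves $\sqsubset$ and
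sends every tip $z$ to a tip with $\last(\eta(z))\ge\last(z)$. We say that $v$
\emph{jumps} to $v'$ with \emph{pivot} $y\in R_{v'}$ if
\begin{itemize}
\item $v$ and $v'$ have a common ancestor of depth $\iota(y)$, and
\item some morphism $\eta:R_{v'}\to R_v$ fixes all trials of $R_{v'}$ of index less
than $\iota(y)$, and satisfies $y\sqsubset\eta(y)$.
\end{itemize}
Put $v\succeq_T v'$ if a finite, possibly empty, sequence of jumps leads from $v$
to $v'$.

\begin{lemma}\label{lem:sound}
$L(T^{\succeq_T})\subseteq W$.
\end{lemma}

\begin{proof}
Consider a sequence $v_0,v_1,\dots$ from the root in which every step is an edge
or a jump, and infinitely many steps are edges. Fix a pivot and a morphism for
each jump. Let $w$ be the sequence of edge colours, and let $w_t$ be the part read
on arriving at $v_t$. Let $R$ be the tree of finite paths of $P$ that start at the
initial node and read a prefix of $w$. We must find an infinite chain in $R$.

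We define maps $\varphi_t:R_{v_t}\to R$ that preserve proper extension and send
each tip $z$ to a path that reads $w_t$ and ends in a node $\ge\last(z)$. The map
$\varphi_0$ sends the root to the root. If the step from $v_t$ is a jump with
morphism $\eta$, put $\varphi_{t+1}=\varphi_t\circ\eta$. If it is an edge of
colour $c$, let $\varphi_{t+1}$ agree with $\varphi_t$ on $R_{v_t}$. Every new
trial extends an old tip $z$ by some edge $\last(z)\edge{c}q$. Since $P^\ge=P$,
the path $\varphi_t(z)$ can also be extended by a $c$-edge to $q$, and we send
the new trial to this extension.

Suppose first that some trial is the pivot of infinitely many jumps, and let $y$
be the one of least index. From some time on, all pivots have index at least
$\iota(y)$. After the next jump with pivot $y$, this trial stays in $R_{v_t}$
forever. From then on, the path $\varphi_t(y)$ is unchanged by edges and by jumps
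with other pivots, and it is properly extended by every jump with pivot $y$. This
gives an infinite chain.

Otherwise, for every $m$, almost all jumps have a pivot of index greater than $m$.
Such jumps take place at depth greater than $m$ and preserve the ancestor of
depth $m$. As there are infinitely many edge steps, the depth-$m$ ancestor of
$v_t$ is eventually defined and constant, say $x_m$. The nodes $x_m$ form a branch
of $T$. Its colour sequence is in $W=L(P)$, so there are trials
$z_0\sqsubset z_1\sqsubset\cdots$ with $z_m$ over $x_m$. Each $z_m$ belongs to
almost all $R_{v_t}$ and is fixed by almost all jumps. Hence $\varphi_t(z_m)$ is
eventually constant. Since $\varphi_t(z_{m+1})$ properly extends
$\varphi_t(z_m)$ for all large $t$, the eventual values form an infinite chain.
\end{proof}

\begin{lemma}\label{lem:bqo}
The relation $\succeq_T$ is a bqo.
\end{lemma}

\begin{proof}
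For a node $x$ of depth $m$ and descendants $v,v'$ of $x$, write $v\ge_m v'$ if
some morphism $R_{v'}\to R_v$ fixes all trials of index at most $m$. This is a bqo
on the descendants of $x$. To see this, give each trial two labels. The first is
its index if that is at most $m$, and a blank otherwise; these labels are ordered
by equality. The second is its last node if it is a tip, and a blank otherwise;
here we use the order of $P$, with the blank comparable only to itself. An
embedding of these labelled trees is a morphism of the required kind, so (B4) and
(B1) apply.

Let $g:[J]\to T$ be an array. We construct infinite sets
$J\supseteq J_0\supseteq J_1\supseteq\cdots$ and nodes $x_m$ of depth $m$ such that
\begin{equation}\label{eq:homogeneous}
  g(X)\text{ is a descendant of }x_m
  \quad\text{and}\quad g(X^-)\ge_m g(X),
  \qquad\text{for all }X\in[J_m].
\end{equation}
At stage $m$, truncate each $g(X)$ to depth at most $m$. As $T$ is finitely
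branching, (B5) lets us shrink the current set so that the truncation is
constant. If its value has depth less than $m$, then $g$ itself has become
constant, and we are done. Otherwise, call the value $x_m$. By (B5), we can shrink
the set again so that the truth value of $g(X^-)\ge_m g(X)$ is constant. Since
$\ge_m$ is a bqo, this value is true.

The nodes $x_m$ form a branch of $T$. As before, there are trials
$z_0\sqsubset z_1\sqsubset\cdots$ with $z_m$ over $x_m$. Put $j_m=\iota(z_m)$.
These numbers increase, and $j_m\ge m$. Choose $r_0<r_1<\cdots$ with
$r_m\in J_{j_m}$, and let $J'=\{r_0,r_1,\dots\}$. If $X\in[J']$ has minimum $r_m$,
then $X\in[J_{j_m}]$, so $z_m\in R_{g(X)}$. Let $g'(X)$ be the subtree of
$R_{g(X)}$ rooted at $z_m$, carrying only the second label. Then $g'$ is an array
of labelled trees. By (B4), there is an $X$ such that $g'(X)$ embeds into
$g'(X^-)$.

Write $v'=g(X)$ and $v=g(X^-)$, and let $r_m<r_l$ be the two least elements of
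$X$. We have an embedding $\eta_1$ of the subtree of $R_{v'}$ at $z_m$ into the
subtree of $R_v$ at $z_l$. By~\eqref{eq:homogeneous}, the nodes $v,v'$ have the
common ancestor $x_{j_m}$, and some morphism $\eta_0:R_{v'}\to R_v$ fixes all
trials of index at most $j_m$. Define $\eta$ as $\eta_1$ on the subtree at $z_m$,
and as $\eta_0$ elsewhere.

The map $\eta$ satisfies the requirement on tips. To check that it preserves
$\sqsubset$, we only need to consider $y\sqsubset z$ with $z$ inside the subtree
and $y$ outside. Then $y\sqsubset z_m$, so
\[
  \eta(y)=y\sqsubset z_m\sqsubset z_l\sqsubseteq\eta(z).
\]
Trials of index less than $j_m$ lie outside the subtree and are thus fixed.
Finally, $z_m\sqsubset z_l\sqsubseteq\eta(z_m)$. Hence $v$ jumps to $v'$ with pivot
$z_m$, and $g(X^-)\succeq_T g(X)$.
\end{proof}

Unravelling a witness can enlarge its d-states without bound, so we need the
measure on the witness itself. The next theorem provides it.

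\begin{theorem}\label{thm:measure}
A condition $W$ is well-structured if, and only if, it is analytic and every
countable graph $G$ with $L(G)\subseteq W$ has a progress measure for $W$.
\end{theorem}

\begin{proof}
If $W=L(G)$ and $\succeq$ is a progress measure for $W$ on $G$, then
$W=L(G^\succeq)$, which is well-structured by Lemma~\ref{lem:normal}.

Conversely, let $W$ be well-structured, hence analytic, and let
$L(G)\subseteq W$. Take a fresh colour $\sharp$. Let $W^\sharp$ consist of the
words over $C\cup\{\sharp\}$ whose letters from $C$ form either a finite word or a
word in $W$. This condition is well-structured: add a $\sharp$-loop at every node
of a normal form of $W$, and take the union of the resulting language with
$(C\cup\{\sharp\})^*\sharp^\omega$.

Unravel $G$ from its initial nodes and join the resulting trees to a new root by
$\sharp$-edges. Then, at each node, replace the outgoing edges by a path of
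$\sharp$-edges, with the $m$-th outgoing edge attached to the $m$-th node of that
path. The result is a finitely branching tree $T$ with $L(T)\subseteq W^\sharp$.
By Lemmas~\ref{lem:sound} and~\ref{lem:bqo}, it has a progress measure
$\succeq_T$ for $W^\sharp$.

For nodes $u,u'$ of $G$, put $u\succeq u'$ if every copy of $u$ in $T$ is
$\succeq_T$-above some copy of $u'$. This is a bqo by (B3). Any sequence
$u_0\succeq u_0'\edge{c_0}u_1\succeq\cdots$ from an initial node lifts, step by
step, to a path of $T^{\succeq_T}$ from the root whose letters from $C$ are
$c_0c_1\cdots$. This word is infinite, so it belongs to $W$.
\end{proof}

\section{Finite Retractions}

The \emph{d-states} of an annotated strategy are the connected components of
$\bigcup_i\approx^i$, with the structure they inherit. The hypothesis
of~\cite{BMR16} is that they are finite and have finitely many isomorphism types,
which amounts to a bound on their size. We work with a weaker hypothesis, which
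also holds for the tree strategies of hierarchical games.

For a player $i$ and a history $\tau$ that follows $S$, consider the set of nodes
reached by histories $\tau'\sim^i\tau$. We call this set, tagged with $i$, a
\emph{cell} of player~$i$. Thus $u\approx^i v$ holds exactly if a cell of
player~$i$ contains both nodes. We say that $S$ has \emph{tree-depth at most $k$}
if its cells can be arranged in a rooted forest with at most $k$ levels so that,
of any two cells that share a node, one is an ancestor of the other. This is the
tree-depth, in the sense of~\cite{NO06}, of the intersection graph of the cells.

Every cell lies within a d-state. If all d-states have at most $s$ nodes, then
each contains at most $n2^s$ cells, and we can arrange these in a chain. So the
tree-depth is at most $n2^s$.

The following lemma takes the place of Dickson's Lemma in~\cite{BMR16}. Its
induction follows the one by which graphs of bounded tree-depth are shown to have
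finitely many cores~\cite{NO06}, with a bqo instead of a finite set of labels.

\begin{lemma}\label{lem:nested}
Let $\succeq$ be a bqo on a set $V$, and let
$V\times V=E_0\supseteq E_1\supseteq\dots\supseteq E_{k+1}$ be equivalence
relations, the last one being equality. Then there is a map $h:V\to V$ with finite
image that preserves every $E_j$ and satisfies $v\succeq h(v)$ for all $v$.
\end{lemma}

\begin{proof}
Call a map $h$ between subsets of $V$ \emph{admissible} if it preserves every $E_j$
and satisfies $v\succeq h(v)$. Admissible maps compose. For $E_j$-classes $U,U'$,
write $U\succeq_j U'$ if there is an admissible map from $U$ to $U'$. We show by
downward induction on $j$ that $\succeq_j$ is a bqo, and that every $E_j$-class
has an admissible map into itself with finite image. The case $j=k+1$ is
immediate, and the case $j=0$ gives the lemma.

Let $j\le k$, and let $U,U'$ be $E_j$-classes. Suppose that we have an admissible
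map into $U'$ from each $E_{j+1}$-class in $U$. Their union is admissible, because
nodes from different $E_{j+1}$-classes can only be related by $E_0,\dots,E_j$, and
these relations hold throughout $U'$. Hence $U\succeq_j U'$ whenever each
$E_{j+1}$-class in $U$ is $\succeq_{j+1}$-above one in $U'$. By (B3) and (B1),
$\succeq_j$ is a bqo.

By (B2), the $E_{j+1}$-classes in $U$ have a finite basis. Map each of these
classes admissibly into a member of the basis, and then apply the map with finite
image that the induction hypothesis provides for that member. The union of these
maps is admissible and has finite image.
\end{proof}

We can now prove the main result.

\begin{theorem}[Retraction]\label{thm:main}
Let $\calG$ be a distributed game with a specification whose acceptance condition
is well-structured. Then every witness of finite tree-depth has a retract that is
a finite witness. In particular, if some witness has only finite d-states, of
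finitely many isomorphism types, then $\calG$ has a finite-state winning strategy.
\end{theorem}

\begin{proof}
Let $(S,\rho)$ be a witness whose cells are arranged in a forest with levels
$1,\dots,k$ as above. The cells that contain a node $v$ form a nonempty chain. Let
$K_v$ be the deepest of them, and let $\ell(v)$ be its level. Write $K_v^j$ for the
ancestor of $K_v$ at level $\min(j,\ell(v))$. For $1\le j\le k$, put
$u\mathrel{E_j}v$ if $K_u^j=K_v^j$. These are equivalence relations with
$E_1\supseteq\dots\supseteq E_k$. Define the \emph{type} of $v$ as
\[
  \theta(v)=\{(i,j)\mid j\le\ell(v)\text{, and }K_v^j
  \text{ is a cell of player $i$ that contains }v\}.
\]
A cell at level $j$ that contains $v$ must be $K_v^j$. Therefore
\begin{equation}\label{eq:type}
  u\approx^i v\quad\Longleftrightarrow\quad
  \text{for some $j$, both }(i,j)\in\theta(u)\cap\theta(v)
  \text{ and }u\mathrel{E_j}v .
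\end{equation}

By Theorem~\ref{thm:measure}, the graph $G_S$ has a progress measure for $W$.
Restrict it to pairs of nodes that agree on $\rho$ and $\theta$. As these maps
have finite range, the result $\succeq$ is still a bqo, and hence a progress
measure. Lemma~\ref{lem:nested} gives a map $h$ with finite image that preserves
all $E_j$ and satisfies $v\succeq h(v)$. In particular, $h$ preserves $\rho$ and
$\theta$, so it is a retraction by~\eqref{eq:type}. Its retract is finite, and it
is a witness by Lemma~\ref{lem:conservative}.
\end{proof}

Neither hypothesis can simply be dropped. There are $\omega$-regular games that
can only be won with infinite memory~\cite{Janin07}, although their tree witnesses
have finite d-states.

For the hypothesis on the condition, consider one player who observes nothing,
with $A=D=\{0,1\}$. In every round after the first, she earns $1$ if her action
equals Nature's first direction, and $-1$ otherwise. She also pays $1$ whenever she
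changes her action. She wins if the limit inferior of her average earnings is at
least $0$. Playing $0\,1\,0^2 1^2 0^3 1^3\cdots$ keeps her total within
$O(\sqrt t)$ after $t$ rounds. This gives a witness that stores the time and the
first direction, with d-states of size at most two. A finite-state strategy,
however, plays an ultimately periodic sequence. If the sequence is eventually
constant, one of the two possible averages is $-1$, and otherwise their sum is
negative. So no finite-state strategy wins. We will see that the theorem does apply
when the threshold is strict.

\section{Applications}

The closest predecessor of Theorem~\ref{thm:main} is the theorem of~\cite{BMR16},
from which we take the scheme of combining a progress measure with a finite-basis
argument. Bollig et al.~\cite{BBF26} use the parity measures of that paper to
reduce knowledge states to bounded size, and then apply Rabin's theorem. Both
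arguments start from a parity condition. For a single player with imperfect
information, Degorre et al.~\cite{DDGRT10} solve energy games with a fixed initial
credit.

More is known beyond regularity when there is just one player, who sees the whole
history. Bouyer, Le~Roux and Thomasset~\cite{BLT22} obtain finite memory for
$\mathbf{\Delta}^0_2$ conditions with well-quasi-ordered residuals. Casares and
Ohlmann~\cite{CO25a} obtain finite memory at each position from a monotone
well-quasi-ordered graph that is \emph{universal}, meaning that whole winning
trees map into it. In Theorem~\ref{thm:measure}, the automaton only has to accept
each play separately. Unions of objectives of low Borel rank are studied
in~\cite{OS24,CO25b,Sun26}. Those results also control the amount of memory, which
ours do not.

Two familiar classes of games meet the hypothesis on tree-depth automatically. A
game is \emph{hierarchical} if, for each history, its $\sim^i$-classes for
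$i\in N$ are linearly ordered by inclusion. The order may depend on the history,
as in~\cite{BMB18}, and every one-player game is hierarchical. A game has
\emph{bounded lag} if, for some $r$, histories that a player cannot distinguish
agree except on their last $r$ moves.

\begin{corollary}\label{cor:classes}
If a game is hierarchical or has bounded lag, and the team can win it for a
specification with a well-structured condition, then there is a finite witness.
\end{corollary}

\begin{proof}
Take a witness on $D^*$. Under lag $r$, its d-states have at most $|D|^r$ nodes. In
a hierarchical game, every node lies in exactly $n$ cells, and cells that meet are
nested. Ordering the cells by inclusion, with ties broken by player, gives a
forest with at most $n$ levels. In both cases Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Plays won for different reasons}

The \emph{residuals} of $W$ are the sets $u^{-1}W=\{w\mid uw\in W\}$ for
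$u\in C^*$. A condition is \emph{prefix-independent} if it is its own only
residual.

\begin{lemma}\label{lem:union}
Let $W$ have finitely many residuals, and let $W_0,W_1,\dots$ be well-structured
subsets of $W$. Then $\bigcup_m W_m\subseteq W'\subseteq W$ for some
well-structured $W'$. In particular, every countable union of prefix-independent
well-structured conditions is well-structured.
\end{lemma}

\begin{proof}
Let $P_m$ be a normal form of $W_m$. Form the graph $G$ of triples $(m,p,u)$ such
that the word $u$ leads from the initial node of $P_m$ to $p$. The triples with
empty $u$ are initial, and $(m,p,u)\edge{c}(m,q,uc)$ whenever $p\edge{c}q$ in
$P_m$. Put $(m,p,u)\succeq(m',p',u')$ if $u^{-1}W=u'^{-1}W$ and either $m>m'$, or
$m=m'$ and $p\ge p'$. By (B1), this is a bqo. Hence $W'=L(G^\succeq)$ is
well-structured, and it contains each $W_m$.

Consider an infinite path of $G^\succeq$ from an initial node. At each of its nodes
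$(m,p,u)$, the word read so far has the same residual as $u$. From some such node
on, the first component is constant. The remaining word $w$ can then be read from
$p$ in $P_m$, so $uw\in W_m\subseteq W$. Thus the whole word is in $W$.
\end{proof}

This characterises the existence of finite witnesses for conditions that need not
be given by any automaton.

\begin{corollary}\label{cor:local}
Let the acceptance condition $W$ be any set with finitely many residuals. A finite
witness exists if, and only if, there is a witness $(S,\rho)$ of finite tree-depth
such that each word of $L(G_S)$ belongs to some $\omega$-regular subset of $W$.
\end{corollary}

\begin{proof}
A finite witness has finite tree-depth, and $L(G_S)$ is itself $\omega$-regular.
Conversely, apply Lemma~\ref{lem:union} to the countably many $\omega$-regular
subsets of $W$. The given witness is also one for $W'$, and Theorem~\ref{thm:main}
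makes it finite.
\end{proof}

Lemma~\ref{lem:union} also covers mean payoffs. Assign integer weights to the
colours, and let $s_t$ be the total weight of the first $t$ letters of a word. Then
\[
  \liminf_{t\to\infty} s_t/t>0
  \quad\Longleftrightarrow\quad
  \inf_t\,(m s_t-t)>-\infty\ \text{ for some integer }m\ge1 .
\]
For fixed $m$, the condition on the right is prefix-independent, and it is
recognised with one nonnegative counter whose initial value is guessed. So the
condition on the left is well-structured. By rescaling the weights, the same holds
for every strict rational threshold. Theorem~\ref{thm:main} and
Corollary~\ref{cor:classes} therefore apply to all positive Boolean combinations of
such thresholds with $\omega$-regular, $\omega B$-regular and Petri-net conditions.

\subsection{Hierarchical games with boundedness conditions}

Once finite witnesses are known to suffice, a condition may be replaced by any
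property that agrees with it on finite graphs. For $\omega B$-regular conditions,
such a property can be expressed in the modal $\mu$-calculus.

We use the complementation theorem of Boja\'nczyk and
Colcombet~\cite[Theorem~5.1, with Theorem~3.3 and Proposition~2.7]{BC17}. From an
$\omega B$-automaton, one can compute a presentation of the complement of its
language as a finite union of sets $L\cdot\sem{e}^\omega$. Here $L\subseteq C^*$ is
regular, and $e$ is given by the grammar
\[
  e::=\emptyset\mid\varepsilon\mid c\mid e\cdot e\mid e+e\mid e^*\mid e^S .
\]
The set $\sem e$ consists of finite and infinite sequences of words. The expression
$\emptyset$ denotes only the empty sequence, while $\varepsilon$ and $c$ denote the
constant sequences with that entry. Concatenation is taken coordinatewise. A sum
\emph{mixes} two sequences, by choosing the entry of one of them in each
coordinate. The star groups consecutive entries into blocks, possibly empty, and
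concatenates each block. So does the exponent $S$, but if there are infinitely many
blocks, their numbers of entries must tend to infinity. Finally, $\sem e^\omega$
is the set of infinite words obtained by concatenating a sequence of $\sem e$.

Each $\sem e$ is closed under subsequences and under mixing~\cite[Fact~2.3]{BC17}.
Let $\bar e$ be the regular language obtained by reading $S$ as a star. By
induction on $e$, all entries of sequences in $\sem e$ lie in $\bar e$, and all
finite sequences over $\bar e$ lie in $\sem e$.

\begin{lemma}\label{lem:mu}
From an $\omega B$-automaton for $W$, one can compute a $\mu$-calculus formula
$\psi$ such that, for every finite graph $G$ with one initial node, $\psi$ holds at
this node if, and only if, $L(G)\subseteq W$.
\end{lemma}

\begin{proof}
Call $e$ \emph{nullable} if $\sem e$ contains the infinite sequence of empty words.
This is computed as for ordinary regular expressions, with $e^S$ nullable exactly
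if $e$ is. For a finite graph $G$, let $\rel e$ be the set of node pairs $(u,v)$
such that $\sem e$ contains an infinite sequence of nonempty words, each labelling
a path from $u$ to $v$.

As there are finitely many pairs, the two closure properties have the following
consequences. First, if we assign paths of $G$ to the entries of a sequence in
$\sem e$, then almost all nonempty ones join a pair in $\rel e$, and unless $e$ is
nullable, almost all are nonempty. Second, for every infinite sequence of pairs in
$\rel e$, there is a sequence of nonempty words in $\sem e$ whose entries join the
respective pairs. In this sequence we may replace an initial segment by arbitrary
words of $\bar e$, and if $e$ is nullable, we may make any entries empty.

Write $\rel e^\circ$ for the reflexive closure of $\rel e$ if $e$ is nullable, and
for $\rel e$ otherwise. Then $\rel\emptyset$ and $\rel\varepsilon$ are empty,
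$\rel c$ is the set of $c$-edges, and
\[
 \rel{e+e'}=\rel e\cup\rel{e'},\qquad
 \rel{e\cdot e'}=\rel e\rel{e'}^\circ\cup\rel e^\circ\rel{e'},\qquad
 \rel{e^*}=\rel e^+ .
\]
Further, $\rel{e^S}=\rel e^+$ if $e$ is nullable. Otherwise, $\rel{e^S}$ consists
of the pairs joined by arbitrarily long $\rel e$-chains. In each case, the
inclusion from left to right follows from the first consequence, by decomposing a
sufficiently late entry. The reverse inclusion follows from the second. For $e^S$
we use chains of increasing length, padded with empty words in the nullable case.
For the same reasons, $L(G)$ meets $L\cdot\sem e^\omega$ if, and only if, a word of
$L\bar e^*$ leads from the initial node to the start of an infinite $\rel e$-chain.

These identities yield formulas $\Diamond_e X$, positive in $X$ and independent of
$G$, that define the set of $\rel e$-predecessors of $X$ in every finite graph.
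Sums and products translate into disjunction and substitution. For the exponents,
we put
\[
  \Diamond_{e^*}X=\mu Y.\,\Diamond_e(X\vee Y),\qquad
  \Diamond_{e^S}X=\nu Y.\,(\Diamond_{e^*}X\wedge\Diamond_e Y),
\]
except that $\Diamond_{e^S}X=\Diamond_{e^*}X$ if $e$ is nullable. The nodes that
start an infinite $\rel e$-chain are defined by $\nu Y.\,\Diamond_e Y$.
Reachability along a regular language is also expressible. So we can let $\psi$ say
that $L(G)$ meets none of the finitely many sets $L\cdot\sem e^\omega$.
\end{proof}

\begin{theorem}\label{thm:decidable}
Given a hierarchical game and a specification whose acceptance condition is
presented by an $\omega B$-automaton, it is decidable whether the team has a
winning strategy. If it has one, a finite-state winning strategy can be computed.
\end{theorem}

\begin{proof}
Let $\psi$ be the formula of Lemma~\ref{lem:mu}. By the standard translation of the
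$\mu$-calculus into tree automata, we obtain a parity specification $\autW'$ that
guesses a run of $\autW$, in one component of its state, and checks that the
resulting coloured tree satisfies $\psi$. Recall that $\psi$ holds in a graph
exactly if it holds in its unravelling.

If the team can win for $\autW$, then Corollary~\ref{cor:classes} gives a finite
witness. Its graph satisfies $\psi$, so the team can win for $\autW'$. Conversely,
if the team can win for $\autW'$, the corollary gives a finite witness for
$\autW'$. Projecting its labels yields a finite annotated strategy for $\autW$
whose graph satisfies $\psi$. By Lemma~\ref{lem:mu}, this is a witness for $\autW$.

It remains to solve the game for $\autW'$. Add a perfectly informed player, whose
actions the others do not observe, and let her choose a transition of $\autW'$ in
each round. Require that her choices match the current state and the action profile
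of the team, and that the resulting states satisfy the parity condition. The new
game is hierarchical, has an $\omega$-regular set of winning plays, and can be won
exactly if the original game can be won for $\autW'$. Such games are
decidable~\cite[Theorem~10]{BMB18}.

In the positive case, enumerate the finite annotated decision structures until one
is a strategy whose graph satisfies $\psi$. Both tests are effective, since each
$\approx^i$ can be computed by a reachability analysis on pairs of nodes.
\end{proof}

\section{Discussion}

For witnesses of finite tree-depth, retraction does not need a finite acceptance
automaton. Monotonicity for a better-quasi-order is enough, and among analytic
conditions, Theorem~\ref{thm:measure} shows that progress measures on all countable
graphs are available in no other case. This characterises the method, and not
finite-state solvability itself. For instance, the conclusion of
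Theorem~\ref{thm:main} also holds for every open condition: by compactness, the
colour sequences of a witness then lie in a clopen, and hence $\omega$-regular,
subset of the condition.

In this generality, there is no computable bound on the size of the finite witness.
Consider one-player games in which the sums of weights must be bounded from below
along each play. A finite annotated strategy is a witness exactly if it has no
negative cycle. By Corollary~\ref{cor:classes}, such a game can therefore be won
exactly if a single initial credit suffices for all plays. That question is
undecidable under imperfect information~\cite{DDGRT10}, whereas a computable bound
would decide it.

We leave two questions open. The first is whether well-quasi-orders suffice in
Theorem~\ref{thm:main}; our proof uses the stronger notion in (B3) and (B4). The
second is which well-structured conditions, besides the $\omega B$-regular ones,
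agree on finite graphs with a $\mu$-calculus formula. Whenever such a formula can be
computed, the proof of Theorem~\ref{thm:decidable} gives a synthesis procedure for
hierarchical games.

\end{document}
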